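\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sopt}{s_{\mathrm{opt}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\score}{\operatorname{score}}

\title{Jury Moderation and the Growth of Online Communities:\\ Tight Bounds for General Content Spaces under Random Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a community a fixed content moderation policy can sustain when users join and leave according to what they see. Dwork, Hays, Kleinberg and Raghavan studied this question for content on a line and a worst-case order of decisions. If users must like a fraction $\theta$ of the content, an interval of permitted speech retains a $2\theta-1$ fraction of the largest compatible community, and for $\theta\le 1/2$ it may retain only $O(1)$ users.

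We let users decide in random order. We allow any content space, and any additive utilities that are at most $1$ per post and nonnegative on a user's own speech. Suppose some $s$ users would each get utility at least $\varepsilon s$ from one another. We show that a \emph{jury rule}, which permits content when a fixed weighted vote of these users approves it, sustains a long-run average of at least $\varepsilon s-\sqrt{8s}$ users. This holds from any initial membership and whoever else is in the population. If outsiders can flood the platform with unlimited permitted content, a jury rule still retains a long-run average of $(1-\sqrt{1-\varepsilon^2})s$ users. Both leading constants are best possible among fixed speech-based policies, already in the plane. Jury rules are convex when utilities are concave, though not in general. On the line, under random order and for $\theta\le1/2$, we show that an interval retains an $\Omega(\theta)$ fraction of the largest compatible community on average.
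\end{abstract}

\section{Introduction}

A platform's rules about speech help to decide who its members are. A rule removes some speakers, their absence changes what everyone else reads, and readers respond by coming or going. Since readers also speak, each response sets off further ones. A large group of people who would enjoy one another's company may therefore never assemble, because the first arrivals repel the rest or because membership keeps turning over. When such a group exists, can a platform write down one rule about content that brings a comparable community into being?

Dwork, Hays, Kleinberg and Raghavan~\cite{DHKR} made this question precise. Their users speak from points on a line, like the content in an interval, and participate when they like at least a fraction $\theta$ of the other participants. The platform permits an interval of speech, called a \emph{window}. The benchmark $\sopt$ is the size of the largest group whose members would all be willing to stay together. For $\theta>1/2$, they show that some window retains $(2\theta-1)\sopt$ users under every order of decisions, and that this is tight. For $\theta\le1/2$, every window may be left with $O(1)$ users.

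Their positive result rests on a property of the line. Intervals that each cover most of a group must all cover its middle, so the group has a large core in which everyone likes everyone. In the plane there need be no such core. Content in practice varies in many ways at once and is liked by degrees, and several dimensions, embedding spaces and other utility functions are all proposed as extensions in~\cite[Section 7]{DHKR}. The negative result also calls for explanation. Better personalization lowers $\theta$, so it moves a platform into the regime with no guarantee.

\paragraph{The present work: moderation by jury.}
We give a tight answer for arbitrary content spaces and additive utilities. Utilities are normalized to be at most $1$ per post, and no user dislikes their own speech. Our policies are fixed in time and judge a speaker only by their speech. We depart from~\cite{DHKR} in three ways. Users decide in random order, and we measure average size rather than the smallest size that recurs. The benchmark group has a \emph{margin} $\varepsilon$, meaning that each of its $s$ members would get utility at least $\varepsilon s$ from the others. And the permitted set need not be convex. We show that neither of the first two changes can be omitted, and that the third is unnecessary for concave utilities. Section~\ref{sec:model} gives the definitions.

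The policies we use are \emph{jury rules}. Some members of the group receive weights, and a post is permitted if their weighted valuation of it reaches a cutoff. Our main result, in Section~\ref{sec:size}, is that some jury rule sustains a long-run average of at least
\[
\varepsilon s-\sqrt{8s}
\]
users. The bound does not depend on the dimension, on how intensely users dislike things, on the initial members, or on the number and tastes of the other users. It holds even if there is no equilibrium. The constant $\varepsilon$ is optimal among fixed speech-based policies, for each threshold $\theta\in(0,1)$ separately. For bounded utilities, a polynomial-time algorithm finds a jury of $O(\log n)$ of the $n$ users that achieves the best such bound to within any fixed fraction of $n$.

In the same section we return to the line, where no margin is needed. For $\theta\le1/2$ and random order, a window retains an average of at least $\theta(\sopt-1)/6$ users. The collapse to $O(1)$ users is thus a feature of the worst-case measure.

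In Section~\ref{sec:flood}, outsiders who know the rule may post unlimited amounts of permitted content. The optimal guarantee becomes a $1-\sqrt{1-\varepsilon^2}$ fraction of $s$, or about $\varepsilon^2/2$ for small margins. For example, suppose that users need to like half of what they see, and that each member of a large group likes $80\%$ of the others. A platform can then secure $60\%$ of the group's size, or $20\%$ under flooding, and in general no more. Section~\ref{sec:convex} discusses convexity and personalization, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{app}.

\paragraph{Related work.}
The closest work is~\cite{DHKR}, which generalizes Schelling's bounded neighborhood model~\cite{Schelling}. We take from it the participation game, the restriction to speech-based rules, and the question of robustness to adversaries who arrive after the rule is set. We know of no earlier size guarantee in this model beyond the line. Other work on moderation treats revenue~\cite{LYZ}, opinion change~\cite{MS} and feedback control~\cite{Tessa}. Juries have been proposed as a way to make moderation legitimate or representative~\cite{FZ,Gordon}. Here they arise from linear programming duality.

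Judging a game by the stationary behavior of random best responses follows Goemans, Mirrokni and Vetta~\cite{GMV}. Our logarithmic potential is in the spirit of the average Lyapunov functions used to prove persistence in population dynamics~\cite{HS}.

Our main tool turns a lower bound on the row sums of a signed matrix into a lower bound on weighted column sums of a principal submatrix. Its qualitative form is the known fact that semimonotone matrices are closed under transposition~\cite{CPS}. For $0/1$ matrices, Grzesik, R\"odl and Volec~\cite{GRV} proved a quantitative form: an $n$-vertex digraph of minimum outdegree $d$ has a subgraph whose in- and outdegrees are all at least $d(d+1)/(2n)$. We need to allow arbitrarily negative entries. The triangular pattern in our flooding example follows the design of their extremal example.

\section{A Model of Participation in a General Content Space}\label{sec:model}

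\paragraph{Speech and utility.}
The content space is any set $X$. Each user $i\in[n]$ has a \emph{speech point} $p_i\in X$ and a \emph{valuation} $v_i:X\to(-\infty,1]$ with $v_i(p_i)\ge0$. Speech points may coincide. When the set $S$ is on the platform, the utility of participating is
\[
u_i(S)=\sum_{j\in S\setminus\{i\}}v_i(p_j),
\]
and $i$ is \emph{willing} if $u_i(S)\ge0$. Multiplying $v_i$ by a positive constant does not change behavior, so the upper bound of $1$ is a normalization.

In a \emph{threshold population}, user $i$ has a \emph{liked set} containing $p_i$ and a threshold $\theta_i\in(0,1)$. The valuation is $1$ on the liked set and $-\theta_i/(1-\theta_i)$ elsewhere. Such a user is willing exactly when they like at least a $\theta_i$ fraction of the others present. The model of~\cite{DHKR} is that of \emph{interval populations}, where $X=\R$ and the liked sets are closed intervals. By a \emph{planar population} we mean a threshold population with $X=\R^2$ and convex liked sets.

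\paragraph{Compatibility and margin.}
A nonempty set $C$ has \emph{margin} $\varepsilon$ if $u_i(C)\ge\varepsilon|C|$ for every $i\in C$. Sets with margin $0$ are called \emph{compatible}, and $\sopt$ is the largest size of a compatible set. If the common threshold is $\theta$ and every member of $C$ likes at least a fraction $\theta'$ of the others, then
\[
u_i(C)\ge\frac{\theta'-\theta}{1-\theta}\,(|C|-1).
\]
We write $U=\max_{C\ne\emptyset}\min_{i\in C}u_i(C)$ for the largest utility that a group can give to all its members.

\paragraph{Moderation policies.}
A \emph{policy} is a fixed set $W\subseteq X$. User $i$ is \emph{permitted} if $p_i\in W$, and only permitted users may participate. A \emph{window} is a policy that is a closed interval of $\R$. A \emph{jury rule} is a policy of the form
\[
W=\{x\in X:\score(x)\ge\gamma\},\qquad \score(x)=\sum_i w_iv_i(x),
\]
with weights $w_i\ge0$. The users of positive weight are the \emph{jurors}.

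\paragraph{Timing.}
The platform chooses $W$ knowing the population and an arbitrary set of \emph{initial adopters}. The permitted initial adopters form $S_0$. Under \emph{random switching}, each user has an independent Poisson clock of rate $1$. When a permitted user's clock rings, they join or stay if willing, and otherwise leave or stay out. The successive decision makers are therefore independent and uniform, and each user decides once per unit time on average.

We write $S_t$ for the membership at time $t$. The \emph{long-run size} is $\lim_{T\to\infty}\frac1T\int_0^T\E|S_t|\,dt$. A membership is \emph{stable} if no permitted user would change their status. Stable memberships need not exist~\cite[Appendix D]{DHKR}.

\section{How large a community can a fixed policy sustain?}\label{sec:size}

\subsection{Windows on the line: a special case.}

We start with the regime in which windows fail under a worst-case order. It shows in a simple form what random switching provides.

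\begin{theorem}\label{thm:line}
Consider an interval population whose thresholds all lie in $[\theta_{\min},1/2]$. There is a window, computable in $O(n^3)$ time, such that under random switching, for all initial adopters and all $t\ge0$,
\[
\E|S_t|\ge(1-e^{-t})\,\frac{\theta_{\min}(\sopt-1)}{6}.
\]
Conversely, for every $\theta\in(0,1/2]$ and every $n$, some interval population with common threshold $\theta$ and $\sopt=n$ has initial adopters from which every policy eventually has at most $\theta n+2$ users.
\end{theorem}

The window consists of two adjacent blocks of speech, chosen so that many speakers in each block like everything in the other. At any moment one block supplies at least half of the content, and so many users in the opposite block are willing. Which users these are may keep changing. An adversarial order can exploit this by consulting each user only at a bad moment. A random order cannot, so it suffices that many users are willing at every moment.

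\subsection{Jury rules: the general case.}

In a general content space there are no blocks to work with. Our main result shows that a margin can take the place of geometry.

\begin{theorem}\label{thm:main}
Let any population contain a set $C$ of $s$ users with margin $\varepsilon$, and suppose that $G=\varepsilon s-\sqrt{8s}$ is positive. There is a jury rule with jurors in $C$ such that under random switching, for all initial adopters and all $T>0$,
\[
\frac1T\int_0^T\E|S_t|\,dt\ \ge\ \Bigl(1-\frac{\ln(s+1)}{T}\Bigr)G .
\]
Every stable membership under this rule has at least $G$ users. The rule depends only on the members of $C$ and is found by solving at most $s$ linear programs.
\end{theorem}

In particular, some policy has long-run size at least $U-\sqrt{8n}$. The guarantee takes effect after $O(\log s)$ decisions per user.

The difficulty is that a margin is a statement about listeners: each member enjoys the group as a whole. It says nothing about how they feel toward whoever happens to be present. For that we need a statement about individual speakers. We find weights $w_i\in[0,1]$ and a cutoff $\gamma\ge4$ such that every juror is permitted and
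\begin{equation}\label{eq:cert}
\sum_{i\ne j}w_iv_i(p_j)\ \ge\ \gamma+Gw_j\qquad\text{for every permitted user }j.
\end{equation}
Thus every permitted speaker is valued by the jury, and a juror must earn additional approval in proportion to their weight.

Let $\Phi$ be the total weight of the jurors present. Summing \eqref{eq:cert} over the current members shows that the willing jurors have weight at least $\gamma+G\Phi/|S|$. Hence $\ln\Phi$ grows at a rate of roughly $G/|S|-1$ or more. As $\Phi$ is bounded, $|S|$ cannot be below $G$ on average. The term $\gamma$ absorbs the random fluctuations.

No other policy has a better guarantee, even for like/dislike preferences in two dimensions.

\begin{theorem}\label{thm:tight}
Let $\theta\in(0,1)$, $\varepsilon\in[0,1)$ and $\zeta>0$. There are arbitrarily large planar populations with common threshold $\theta$, in which the set of all $n$ users has margin $\varepsilon$, with the following property. For some initial adopters, $|S_t|\le(\varepsilon+\zeta)n$ under every policy, for every order of decisions and at all times.
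\end{theorem}

In these populations, permitting everyone leaves at most $\zeta n$ users. To obtain Theorem~\ref{thm:main}, the platform must ban part of the very group it is trying to assemble. The case $\varepsilon=0$ shows that the margin cannot be omitted: in the plane, compatibility alone guarantees no positive fraction of $\sopt$ at any $\theta\in(0,1)$. Random switching cannot be omitted either.

\begin{proposition}\label{prop:order}
For every $\theta\in(0,1/2)$ and odd $n$, there is a planar population with common threshold $\theta$ and $u_i([n])=\frac{1/2-\theta}{1-\theta}(n-1)$ for all $i$, with the following property. For every policy, some order in which every user decides infinitely often keeps an initially empty platform at two users or fewer.
\end{proposition}

\subsection{Can a good jury be found with limited resources?}

Theorem~\ref{thm:main} starts from a known group and may use many jurors. When valuations are bounded, both requirements can be removed at a small additive cost.

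\begin{proposition}\label{prop:alg}
Fix $b,\eta>0$, and suppose that all valuations lie in $[-b,1]$. Given the numbers $v_i(p_j)$, a randomized polynomial-time algorithm finds, with probability $1-O(1/n)$, a jury rule with $O(\log n)$ jurors whose long-run size under random switching is at least $U-\eta n$ for all initial adopters. The implicit constants and the degree of the polynomial depend on $b$ and $\eta$.
\end{proposition}

The jury is drawn by lot, and a user drawn several times casts several votes. In a threshold population with a common threshold, the rule just counts the votes in favor of a post.

\section{How much of a community survives a flood?}\label{sec:flood}

So far every speaker has been a member, and all have spoken equally often. A platform may also face bots or organized campaigns, which post heavily while keeping within its rules. We model these by an adversary who maintains a \emph{flood}, a finite multiset $F$ of points of $W$. The flood adds $\sum_{x\in F}v_i(x)$ to the utility of user $i$ and does not count toward $|S_t|$. There is no limit on its size. The adversary may change it at any time in light of the past, but cannot foresee the clocks.

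\begin{theorem}\label{thm:flood}
Let $\varepsilon\in(0,1)$ and $g(\varepsilon)=1-\sqrt{1-\varepsilon^2}$.
\begin{enumerate}
\item Let any population contain a set $C$ of $s$ users with margin $\varepsilon$. There is a jury rule, found from $C$ by at most $s$ linear programs, with the following guarantee under random switching. For all initial adopters, all adversaries, all $t\ge0$ and all $\delta\in(0,1)$, writing $m_t=(1-e^{-t})g(\varepsilon)s$,
\[
\E|S_t|\ge m_t,\qquad \Pr\bigl[|S_t|\le(1-\delta)m_t\bigr]\le e^{-\delta^2m_t/2}.
\]
\item For every $\theta\in(0,1)$ and $\zeta>0$, there are arbitrarily large planar populations with common threshold $\theta$, in which the set of all $n$ users has margin $\varepsilon$, with the following property. For every policy, some fixed flood leaves at most $(g(\varepsilon)+\zeta)n$ users from the time that everyone has decided once. This holds for all initial adopters and every order.
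\end{enumerate}
\end{theorem}

Comparing Theorems~\ref{thm:main} and~\ref{thm:flood}, robustness changes the optimal guarantee from linear to quadratic in a small margin. Without a flood, jurors who join a small platform improve its content and attract other jurors. A flood drowns out their speech, so the rule itself must ensure that every mixture of permitted content has an audience. The window of Theorem~\ref{thm:line} already has this property, and its guarantee also holds under flooding.

\section{Convexity and personalization}\label{sec:convex}

Windows have the appealing property that speech lying between permitted speech is permitted. Jury rules often share it.

\begin{proposition}\label{prop:convex}
If $X$ is convex and all valuations are concave, every jury rule is convex. For threshold populations in $\R^d$ with convex liked sets and $\varepsilon>d/(d+1)$, convex policies achieve the bounds of Theorems~\ref{thm:main} and~\ref{thm:flood}(1) with $\varepsilon$ replaced by $(d+1)\varepsilon-d$.
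\end{proposition}

If valuations are affine functions of an embedding of the content, a jury rule is a single linear classifier, and our guarantees hold in every dimension without loss.

A margin can also be created by personalization, which in~\cite{DHKR} scales down the disutility of disliked content. Suppose that in a threshold population all disutilities are multiplied by $1-\eta$. A member of a previously compatible set then has utility at least $\eta$ times the number of other members they like. By Theorem~\ref{thm:main}, some jury rule has long-run size at least
\[
\eta\,\theta_{\min}(\sopt-1)-\sqrt{8\sopt},
\]
where $\sopt$ and the least threshold $\theta_{\min}$ refer to the original population. So any fixed improvement in personalization secures a constant fraction of a large compatible community, in any content space.

\section{Conclusion and extensions}\label{sec:conclusion}

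Under random switching, a group whose members enjoy one another can be turned into a rule about content that sustains a proportionally large community. We have found the optimal proportion as a function of the margin, both with and without flooding, and a weighted vote attains it in each case.

\paragraph{The line without a margin.}
Theorem~\ref{thm:line} determines the optimal fraction for $\theta\le1/2$ only up to a factor of $6$. For $\theta>1/2$, we do not know whether random switching improves on $2\theta-1$.

\paragraph{New platforms.}
Theorem~\ref{thm:tight} uses unfavorable initial adopters. A better guarantee may be possible for a platform that starts empty.

\paragraph{Other objectives.}
Our juries are chosen for size and need not represent the population. It would be useful to know the cost of requiring representation, and what can be guaranteed when rival platforms choose juries of their own.

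\appendix
\section{Deferred Proofs}\label{app}

We use the minimax theorem and Hoeffding's inequality~\cite{Hoeffding}. The latter says that the mean of $k$ independent variables, each in an interval of length $\ell$, exceeds its expectation by $\eta$ or more with probability at most $e^{-2k\eta^2/\ell^2}$, and likewise for the lower tail. We write $x^+=\max(x,0)$, and note that $x^2/2\le g(x)\le x$ on $[0,1]$.

\subsection{Constructing a jury}

\begin{lemma}\label{lem:matrix}
Let $Z$ be a real $s\times s$ matrix whose entries are at most $1$ and whose row sums are at least $\Delta>0$. By solving at most $s$ linear programs, one can find a nonempty $J\subseteq[s]$ and $w\in[0,1]^J$ such that
\[
\sum_{i\in J}w_iZ_{ij}\ \ge\ s-\sqrt{s^2-\Delta^2}=s\,g(\Delta/s)\qquad\text{for all }j\in J.
\]
\end{lemma}

\begin{proof}
Note that $\Delta\le s$. For nonempty $J$, the minimax theorem gives
\[
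\val(J):=\max_{w\in[0,1]^J}\ \min_{j\in J}\ \sum_{i\in J}w_iZ_{ij}=\min_{\mu}\ \sum_{i\in J}(Z\mu)_i^+,
\]
where $\mu$ ranges over probability vectors supported in $J$. One primal--dual linear program gives both optimizers. Since $(Z\mu)_i\le1$, we have $0\le\val(J)\le|J|$.

Start with the all-ones vector $\nu$. While $\nu\ne0$, let $J$ be its support, take a minimizing $\mu$ for $J$, and subtract $\mu$ from $\nu$ at unit rate until another coordinate reaches zero. There are at most $s$ such phases. Let $\gamma$ be the largest value of $\val(J)$ among them. We output a set attaining $\gamma$ together with its optimal $w$, and it remains to bound $\gamma$.

Index the process by the remaining mass $m=\sum_i\nu_i\in(0,s]$. Let $J(m)$ be the support at that moment, and $\mu(m)$ the vector being subtracted. Then $\int_0^s\mu(m)\,dm$ is the all-ones vector. Also $|J(m)|\ge m$, because no coordinate of $\nu$ exceeds $1$. Let $m_i$ be the remaining mass when coordinate $i$ reaches zero, so that $i\in J(m)$ exactly when $m>m_i$. The bound on row $i$ gives
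\[
\Delta\le\int_0^s(Z\mu(m))_i\,dm\le m_i+\int_{m_i}^s(Z\mu(m))_i^+\,dm .
\]
The last integral is nonnegative, so it is at least $(\Delta-m_i)^+$. Summing over $i$,
\begin{equation}\label{eq:count}
\int_0^\Delta|J(m)|\,dm=\sum_i(\Delta-m_i)^+\le\int_0^s\val(J(m))\,dm .
\end{equation}

If $\gamma\ge\Delta$ we are done, since $g(x)\le x$. Otherwise, bound $\val(J(m))$ by $|J(m)|$ for $m\le\gamma$, and by $\gamma$ for $m>\gamma$. Cancelling $\int_0^\gamma|J(m)|\,dm$ in \eqref{eq:count} gives
\[
\frac{\Delta^2-\gamma^2}{2}\le\int_\gamma^\Delta|J(m)|\,dm\le\gamma(s-\gamma).
\]
This rearranges to $(s-\gamma)^2\le s^2-\Delta^2$.
\end{proof}

Call $(w,\gamma,G)$ a \emph{certificate} for a policy if $w\in[0,1]^n$ is nonzero and supported on permitted users, $\gamma>0$, $G\ge0$, and \eqref{eq:cert} holds.

\begin{lemma}\label{lem:jury}
Let $C$ have size $s$ and margin $\varepsilon$, and let $0<\Delta\le\varepsilon s$. Put $G=\varepsilon s-\Delta$ and $\gamma=s\,g(\Delta/s)\ge\Delta^2/(2s)$. At most $s$ linear programs yield weights $w$ supported in $C$ such that $(w,\gamma,G)$ is a certificate for the jury rule with weights $w$ and cutoff $\gamma$.
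\end{lemma}

\begin{proof}
For $i,j\in C$, set $Z_{ij}=v_i(p_j)$ if $i\ne j$, and $Z_{ii}=-G$. The entries are at most $1$, and row $i$ sums to $u_i(C)-G\ge\Delta$. Take $J$ and $w$ from Lemma~\ref{lem:matrix}, and extend $w$ by zero. It is nonzero because $\gamma>0$.

For $j\in J$, the conclusion of that lemma is \eqref{eq:cert}. Since $v_j(p_j)\ge0$, it implies $\score(p_j)\ge\gamma$, so $j$ is permitted. A permitted $j\notin J$ has $w_j=0$, and then \eqref{eq:cert} is the statement $\score(p_j)\ge\gamma$.
\end{proof}

\subsection{From willing users to members}

\begin{lemma}\label{lem:drift}
Suppose a policy has a certificate $(w,\gamma,G)$ with $\gamma\ge4$ and $G>0$, and let $\omega=\sum_iw_i$. Under random switching, for all initial adopters and all $T>0$,
\[
\frac1T\int_0^T\E|S_t|\,dt\ge\Bigl(1-\frac{\ln(1+\omega)}{T}\Bigr)G.
\]
\end{lemma}

\begin{proof}
Fix a set $S$ of permitted users. Let $\Phi$ be the weight of the users in $S$, let $V$ be the weight of the willing users, and let $H$ be the weight of those who are both. Since $u_i(S)\le|S|$ always, and $u_i(S)<0$ for unwilling users,
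\begin{equation}\label{eq:willing}
|S|\,V\ \ge\ \sum_iw_iu_i(S)=\sum_{j\in S}\sum_{i\ne j}w_iv_i(p_j)\ \ge\ \gamma|S|+G\Phi .
\end{equation}
For nonempty $S$, it follows that
\begin{equation}\label{eq:ratio}
\frac{V}{\Phi+2}\ \ge\ \frac{4+\Phi\,G/|S|}{2+\Phi}\ \ge\ \min\Bigl(2,\frac{G}{|S|}\Bigr)\ \ge\ 2-\frac{|S|}{G},
\end{equation}
where the last step uses $1/x\ge2-x$ for $x>0$. If $S$ is empty, everyone is willing, and $V=\omega\ge\gamma$ by \eqref{eq:cert}. So the two ends of \eqref{eq:ratio} satisfy the same inequality in that case too.

Consider the potential $f(S)=\ln(1+\Phi)$. We use $y/(1+y)\le\ln(1+y)\le y$ and $w_i\le1$. When a user $i$ of positive weight joins, $f$ rises by
\[
\ln\Bigl(1+\frac{w_i}{1+\Phi}\Bigr)\ge\frac{w_i}{\Phi+2}.
\]
When such a user leaves, $f$ falls by
\[
\ln\Bigl(1+\frac{w_i}{1+\Phi-w_i}\Bigr)\le\frac{w_i}{\Phi}.
\]
Other users do not change $f$. Users of positive weight are permitted, so each of them joins at rate $1$ if absent and willing, and leaves at rate $1$ if present and unwilling. For $\Phi>0$, the generator $\mathcal L$ of the chain therefore satisfies
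\[
\mathcal Lf(S)\ \ge\ \frac{V-H}{\Phi+2}-\frac{\Phi-H}{\Phi}\ \ge\ \frac{V}{\Phi+2}-1\ \ge\ 1-\frac{|S|}{G}.
\]
For $\Phi=0$ we have $\mathcal Lf(S)\ge V/2$, and the final bound again follows from \eqref{eq:ratio}. Since $0\le f\le\ln(1+\omega)$,
\[
\ln(1+\omega)\ \ge\ \E f(S_T)-f(S_0)=\int_0^T\E\,\mathcal Lf(S_t)\,dt\ \ge\ T-\frac1G\int_0^T\E|S_t|\,dt.\qedhere
\]
\end{proof}

Call a policy \emph{$\gamma$-secure} if at least $\gamma$ permitted users are willing for every set of permitted members and every flood, including the empty flood.

\begin{lemma}\label{lem:secure}
Under random switching and a $\gamma$-secure policy, the two bounds of Theorem~\ref{thm:flood}(1) hold with $m_t=(1-e^{-t})\gamma$, for all initial adopters and all adversaries.
\end{lemma}

\begin{proof}
Fix $t$ and $z\in(0,1)$. For $r\in[0,t]$, put $z_r=1-(1-z)e^{r-t}$. Then $z_r\in(0,1)$, $z_t=z$ and $z_r'=-(1-z_r)$. Let $Y_r=z_r^{|S_r|}$.

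Suppose that just before time $r$ there are $a$ willing members, $d$ unwilling members, and $b$ willing permitted nonmembers. The size rises by one at rate $b$ and falls by one at rate $d$. Given the past, the drift of $Y_r$ is
\[
(1-z_r)Y_r\Bigl(-\frac{a+d}{z_r}-b+\frac{d}{z_r}\Bigr)\le-(a+b)(1-z_r)Y_r\le-\gamma(1-z_r)Y_r .
\]
So $Y_r\exp\bigl(\gamma\int_0^r(1-z_q)\,dq\bigr)$ is a bounded supermartingale. As $Y_0\le1$, we get
\[
\E z^{|S_t|}\le e^{-(1-z)m_t}.
\]
Jensen's inequality gives $\E|S_t|\ge m_t(1-z)/\ln(1/z)$, and letting $z\to1$ proves the first bound. For the second, take $z=1-\delta$. By Markov's inequality the probability is at most
\[
\bigl(e^{-\delta}(1-\delta)^{-(1-\delta)}\bigr)^{m_t}\le e^{-\delta^2m_t/2}.\qedhere
\]
\end{proof}

\subsection{Building planar populations}\label{app:planar}

Any reflexive relation ``likes'' on a finite set of types can be realized in the plane. Give the types distinct speech points on a circle, and let each liked set be the convex hull of the liked points. This hull contains no other speech point.

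For both tightness results, we start from a $0/1$ pattern and replace each $0$ by a mild dislike that a policy cannot exploit.

\begin{lemma}\label{lem:types}
Fix $\theta\in(0,1)$, $\eta\in(0,\theta/4)$ and a $K\times K$ matrix $M$ with entries in $\{0,1\}$. Let $c=\lceil K/\eta^3\rceil$. For all large $m$, there is a reflexive relation on $K$ classes of $m$ types each, with the following properties.
\begin{enumerate}
\item[(a)] A type in class $x$ likes all of class $y$ if $M_{xy}=1$, and at least $(\theta-4\eta)m$ types of class $y$ otherwise.
\item[(b)] Let $\cT$ be any set of at least $\eta m$ types. With fewer than $c$ exceptions, every type whose class $x$ has $M_{xy}=0$ for all classes $y$ meeting $\cT$ likes at most $(\theta-\eta)|\cT|$ types of $\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark each ordered pair of types independently with probability $\theta-3\eta$. One type likes another if the pair is marked, if the types are equal, or if the entry of $M$ for their classes is $1$. Property (a) fails with probability at most $K^2m\,e^{-2\eta^2m}$.

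For a fixed $\cT$, call a type exceptional if it has more than $(\theta-2\eta)|\cT|$ marks into $\cT$. These events are independent across types, and each has probability at most $e^{-2\eta^3m}$. Take a union bound over $\cT$ and over sets of $c$ types. The probability that some $\cT$ has $c$ exceptional types is at most
\[
4^{Km}e^{-2c\eta^3m}\le(4/e^2)^{Km}.
\]
Both failure probabilities tend to zero. Finally, reflexivity adds at most one liked type, and $1\le\eta|\cT|$ once $\eta^2m\ge1$.
\end{proof}

Give each type $N$ users with threshold $\theta$, so that $n=KmN$. A post is worth $(\chi-\theta)/(1-\theta)$, where $\chi$ is $1$ if it is liked and $0$ otherwise. Put
\begin{equation}\label{eq:a}
a=\varepsilon+\frac{5\eta}{1-\theta}.
\end{equation}
We record two consequences.
\begin{enumerate}
\item[(i)] If every row of $M$ has at least $aK$ ones, then (a) gives $u_i([n])\ge an-\frac{4\eta n}{1-\theta}-1$. So the whole population has margin $\varepsilon$ for large $m$.
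\item[(ii)] For a user whose type satisfies the bound in (b), one post from each type in $\cT$ has total value at most $-\eta|\cT|\le-\eta^2m$.
\end{enumerate}

\subsection{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Number the users so that $p_1\le\dots\le p_n$. For indices $\alpha\le\tau<\beta$, define
\[
R=\{i:\alpha\le i\le\tau,\ i\text{ likes }p_\beta\},\qquad L=\{i:\tau<i\le\beta,\ i\text{ likes }p_\alpha\}.
\]
Liked sets are intervals containing the user's own speech. So users in $R$ like all of $[p_\tau,p_\beta]$, and users in $L$ like all of $[p_\alpha,p_\tau]$.

We claim that the window $[p_\alpha,p_\beta]$ is $\min(|R|,|L|)$-secure. Label a member $i$ \emph{left} if $i\le\tau$, and \emph{right} otherwise. Label a point of the flood left if it is at most $p_\tau$, and right otherwise. Suppose there are at least as many right labels as left labels. A user in $R$ likes all content labeled right, none of which is their own. They lose at most $1$ from each item labeled left, because their threshold is at most $1/2$. Hence all of $R$ is willing. In the other case, all of $L$ is willing by symmetry. This proves the claim. With prefix sums, a triple maximizing $\min(|R|,|L|)$ is found in $O(n^3)$ time.

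By Lemma~\ref{lem:secure}, it remains to find a triple with $\min(|R|,|L|)\ge\theta_{\min}(\sopt-1)/6$. We may assume $\sopt\ge2$. List a largest compatible set in order, and put
\[
k=1+\lceil\theta_{\min}(\sopt-1)\rceil,\qquad h=\lfloor(k+1)/3\rfloor\ge1.
\]
Each listed user likes a run of at least $k$ consecutive listed users, including themselves. Divide the list into consecutive blocks $B_1,\dots,B_q$ of size $h$, leaving fewer than $h$ users at the end. A run that meets a block but contains no adjacent block has at most $3h-2<k$ elements. So every user in a block likes the whole of an adjacent block. In particular $q\ge2$, all of $B_1$ likes all of $B_2$, and all of $B_q$ likes all of $B_{q-1}$.

Take the largest $j<q$ for which at least half of $B_j$ likes all of $B_{j+1}$. Then at least half of $B_{j+1}$ likes all of $B_j$. Let $\alpha$ and $\tau$ be the first and last users of $B_j$, and let $\beta$ be the last user of $B_{j+1}$. This gives $\min(|R|,|L|)\ge h/2\ge(k-1)/6$, as required.

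For the converse, place $\lceil\theta(n-1)\rceil+1\le\theta n+2$ users at $0$, with liked set $\{0\}$. Place the remaining users at $1,2,\dots$, and let the user at $x$ like $[0,x]$. The whole population is compatible. The initial adopters are the users at positive points. A policy that permits none of them has at most $\theta n+2$ users. Otherwise, the rightmost permitted user stays forever, so no user at $0$ is ever the first from that point to join. By induction from left to right, every other permitted user eventually leaves for good, and one user remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:jury} with $\Delta=\sqrt{8s}$. The certificate has $\gamma\ge4$, the stated value of $G$, and total weight at most $s$. Lemma~\ref{lem:drift} gives the displayed bound. For a stable membership, start the process there and let $T\to\infty$.
\end{proof}

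\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Choose $\eta\in(0,\theta/4)$ so small that the number $a$ in \eqref{eq:a} satisfies $a+2\eta<\min(1,\varepsilon+\zeta)$. Let $K=N=\lceil1/\eta\rceil$, and set $M_{xy}=1$ exactly when $y\le\lceil aK\rceil$. Build the population of Appendix~\ref{app:planar} with $m$ large.

Call the types in classes $y>\lceil aK\rceil$ \emph{fringe} types. There is at least one such class. In each fringe type, make one user \emph{stubborn} by enlarging their liked set to the whole plane. By (i), the population has margin $\varepsilon$. The stubborn users are the initial adopters.

Fix a policy, and let $\cT$ be the set of permitted fringe types. If $|\cT|<\eta m$, then at most $(a+2\eta)n$ users are permitted, and we are done.

Otherwise, the stubborn users of $\cT$ are present forever. We claim that every other member has a type that is exceptional for $\cT$. This holds initially. As long as it holds, (ii) shows that a user who is neither stubborn nor of exceptional type has utility at most $-\eta^2m+cN$. This is negative for large $m$, so no such user joins, and the claim follows. The size is therefore always at most $Km+cN\le2\eta n\le\zeta n$.
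\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Place the users on a circle, and let each like their own speech and that of the next $(n-1)/2$ users clockwise. This gives the stated utilities. Of any two users, exactly one likes the other.

Cycle through the users repeatedly. Whenever an arrival brings the size to two, insert a decision by the earlier member. The newcomer likes that member, so that member dislikes the newcomer and leaves.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We may assume that $n$ is large and $U>\eta n$. We first find a good group by exhaustive sampling~\cite{AKK}, and then shrink its jury by sampling, as in~\cite{LY}.

Put $\delta=\eta/8$. Let $Z_{ij}=v_i(p_j)$ for $i\ne j$, and $Z_{ii}=0$. Draw users $j_1,\dots,j_m$ independently and uniformly, where $m=O((1+b)^2\delta^{-2}\log n)$. For every $Q\subseteq[m]$ and every integer $0\le\ell\le n$, form
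\[
D=\Bigl\{i:\frac nm\sum_{k\in Q}Z_{ij_k}\ge\ell-\delta n\Bigr\}.
\]
By linear programming, look for $\nu\in[0,1]^D$ with $\sum_{j\in D}Z_{ij}\nu_j\ge\ell-2\delta n$ for all $i\in D$. If there is one, form a candidate group by including each $j\in D$ independently with probability $\nu_j$. Keep the nonempty candidate whose minimum utility $U'$ is largest. There are polynomially many candidates.

Let $C$ attain $U$, and consider $Q=\{k:j_k\in C\}$ and $\ell=\lfloor U\rfloor$. With probability $1-O(1/n)$, the expression defining $D$ is within $\delta n$ of $u_i(C)$ for all $i\in[n]$. Then $C\subseteq D$, and the indicator of $C$ is feasible. Again with probability $1-O(1/n)$, the resulting candidate gives every $i\in D$ utility at least $\ell-3\delta n>0$, and in particular it is nonempty. Hence $U'\ge U-\eta n/2>\eta n/2$.

Apply Lemma~\ref{lem:jury} to the chosen group with $\Delta=\eta n/2$. It gives $(w,\gamma,G)$ with $G\ge U-\eta n>0$ and $\gamma\ge\eta^2n/8$. Let $\omega=\sum_iw_i\le n$. Draw $q=O((1+b)^2\eta^{-4}\log n)$ users $i_1,\dots,i_q$ independently with probabilities $w_i/\omega$, and permit $x$ when
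\[
\frac{\omega}{q}\sum_{k=1}^q v_{i_k}(x)\ge\frac{3\gamma}{4}.
\]
With probability $1-O(1/n)$, the left side is within $\gamma/4$ of $\score(x)$ at all $n$ speech points. Then every user with $w_j>0$ is permitted, and every permitted user has score at least $\gamma/2$. So $(w,\gamma/2,G)$ is a certificate for the sampled rule. Since $\gamma/2\ge4$ for large $n$, Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:flood}}

\begin{proof}[Proof of Theorem~\ref{thm:flood}(1)]
Apply Lemma~\ref{lem:jury} with $\Delta=\varepsilon s$, so that $G=0$ and $\gamma=g(\varepsilon)s$. Fix a membership $S$ and a flood $F$, and let $V$ be the weight of the willing users. Every point of $F$ has score at least $\gamma$, and no user has utility above $|S|+|F|$. As in \eqref{eq:willing},
\[
(|S|+|F|)\,V\ \ge\ \sum_{j\in S}\sum_{i\ne j}w_iv_i(p_j)+\sum_{x\in F}\score(x)\ \ge\ \gamma(|S|+|F|).
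\]
If $S$ and $F$ are both empty, then $V=\sum_iw_i\ge\gamma$. So $V\ge\gamma$ in all cases. Jurors are permitted and have weight at most $1$, so the rule is $\gamma$-secure. Now apply Lemma~\ref{lem:secure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flood}(2)]
Take $\eta\in(0,\theta/4)$ small, and let $\rho=a+\eta<1$, with $a$ as in \eqref{eq:a}. Put
\[
h=g(\rho),\qquad \ell=\rho-h,\qquad r=1-\rho,\qquad D=h+r.
\]
The identity $(1-h)^2=1-\rho^2$ is equivalent to $\ell^2=2hr$. In particular $0\le\ell\le D$.

Let $I_1=[0,h]$, $I_2=(h,\rho]$ and $I_3=(\rho,1]$. Define $\varphi:[0,1]^2\to[0,1]$ by $\varphi(x,y)=1$ for $y\le x$, and by the following table for $x<y$:
\[
\begin{array}{c|ccc}
 & y\in I_1 & y\in I_2 & y\in I_3\\ \hline
x\in I_1 & 1 & 1-(y-h)/D & h/D\\
x\in I_2 & & h/D & (\rho-x)/D\\
x\in I_3 & & & 0
\end{array}
\]
For $x$ in $I_1$, $I_2$ and $I_3$ respectively, $\int_0^1\varphi(x,y)\,dy$ equals
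\[
h+\ell-\frac{\ell^2}{2D}+\frac{rh}{D}=\rho,\qquad x+\frac{(\rho-x)(h+r)}{D}=\rho,\qquad x\ge\rho .
\]
For $y$ in $I_1$, $I_2$ and $I_3$ respectively, $\int_0^y\varphi(x,y)\,dx$ equals
\[
y\le h,\qquad h-\frac{h(y-h)}{D}+\frac{(y-h)h}{D}=h,\qquad \frac{h^2}{D}+\frac{\ell^2}{2D}=h .
\]

Choose $M_{xy}\in\{0,1\}$ independently with mean $\varphi(x/K,y/K)$, for $x,y\in[K]$. Each row and column of $\varphi$ is piecewise linear with a bounded number of pieces, so the Riemann sums for these integrals have error $O(1/K)$ uniformly. By Hoeffding's inequality and a union bound, for large $K$ some $M$ has both of the following properties:
\begin{itemize}
\item every row has at least $(\rho-\eta)K=aK$ ones;
\item every column $y$ has at most $(h+\eta)K$ ones in the rows $x\le y$.
\end{itemize}
Build the population of Appendix~\ref{app:planar} from $M$, with $N=1$ and $m\ge\eta^{-2}$ large. By (i), it has margin $\varepsilon$.

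Fix a policy. Call a class \emph{open} if at least $\eta m$ of its users are permitted. The other classes contain fewer than $\eta n$ permitted users in total, so we may assume that some class is open. Let $y$ be the last open class, and let $\cT$ be its permitted types. The flood consists of $n$ copies of each speech point of $\cT$.

Consider a user of nonexceptional type in a class $x$ with $M_{xy}=0$. By (ii), their utility is at most $-n\eta^2m+(n-1)<0$, whoever is present. They are absent from their first decision onward. Every other permitted user is in a class $x\le y$ with $M_{xy}=1$, is in a class after $y$, or is exceptional. There are at most $(h+\eta)n+\eta n+c$ of them. Since $h\to g(\varepsilon)$ as $\eta\to0$, this is at most $(g(\varepsilon)+\zeta)n$ for small $\eta$ and large $m$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:convex}}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
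If valuations are concave, so is the score, and its superlevel sets are convex.

For the second statement, put $\tilde v_i=1-(d+1)(1-v_i)$. Then $\tilde v_i\le v_i$ and $\tilde v_i(p_i)=1$. Under these valuations, each $i\in C$ has utility $(d+1)u_i(C)-d(s-1)$, so $C$ has margin $(d+1)\varepsilon-d$. Apply Lemma~\ref{lem:jury} to the valuations $\tilde v_i$, obtaining $(w,\gamma,G)$. Let $W$ be the convex hull of the jurors' speech points.

By Carath\'eodory's theorem, each $x\in W$ is a convex combination of jurors' speech points $x_0,\dots,x_d$, with repetition allowed. A user who dislikes $x$ dislikes some $x_k$, because liked sets are convex. Hence $1-v_i(x)\le\sum_k(1-v_i(x_k))$, which gives
\[
\sum_iw_iv_i(x)\ \ge\ \frac1{d+1}\sum_{k=0}^d\sum_iw_i\tilde v_i(x_k)\ \ge\ \gamma .
\]
So under the true valuations every point of $W$ has score at least $\gamma$, and \eqref{eq:cert} holds for permitted users of weight zero. It holds for jurors because $v_i\ge\tilde v_i$. Thus $(w,\gamma,G)$ is a certificate for $W$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:flood}(1) use only the certificate and this bound on scores, so they apply to $W$.
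\end{proof}

\end{document}
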